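# ERROR-FREE UNIVERSAL COMPUTATION BY FINITE NEURAL NETWORKS IN WHICH EVERY NEURON IS NOISY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study recurrent networks of fixed finite size in which every neuron, at every step, is perturbed by analog noise or may forget its value. Such networks are generally regarded as no stronger than finite automata. We prove that they are universal, provided that the input stays available and the network chooses when to answer. Any reliable network of $N$ neurons is simulated by $2N+12$ noisy neurons, which answer with probability one and are never wrong. A noise distribution permits universality if and only if it is bounded on at least one side. Universality also survives totally asynchronous updates.

The cost of noise is time. In exponential expected time, networks with rational weights recognize exactly $\mathrm{NP}\cap\mathrm{coNP}$ without error, and exactly $\mathrm{BPP}_{\rm path}$ with bounded error. We also obtain a compact system with uniform noise and a constant number of bits of memory whose equilibrium displays the result of an arbitrary halting computation.

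## 1 Introduction

A finite network of saturated-linear neurons can simulate any Turing machine, and with real weights it can recognize any language [SS94, SS95]. It does so by keeping an unbounded tape in the digits of a few activation values. It is natural to ask whether any of this power remains when the neurons are unreliable.

Siegelmann [Sie] showed that it remains if only some of the neurons are faulty. She called a network *catastrophic* if all of them are, and observed that a catastrophic forgetting network is erased at a constant rate. The remedies proposed there make the size of the network, or its fault rate, depend on the length of the computation. Later work showed that analog noise confines networks to regular languages [Cas96, MO98, MS99]. The usual conclusion is that a bounded noisy system is a finite-memory device and cannot be universal, however long it runs.

We show that this conclusion is false. A noisy network cannot protect a long computation, but it can *certify* one. Occasionally the noise stays very close to its extreme value for many consecutive steps. We build networks that compute correctly during such a period, and that are unable to give a wrong answer at any time. They repeat the computation until one attempt succeeds.

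Three conditions are involved. The input must stay available, the expected time is exponential, and the extreme value of the noise must be known exactly. The earlier negative theorems explain the need for the first. We prove that the other two are needed for error-free computation.

### 1.1 Main Results

Our networks evolve by

$$x_i(t+1)=\sigma\big(\mathrm{net}_i(t)+\xi_i(t)\big),\qquad \mathrm{net}_i=\sum_j a_{ij}x_j+\sum_j b_{ij}u_j+c_i , \tag{1}$$

where $u$ is the input and $\sigma(s)=\min(1,\max(0,s))$. The $\xi_i(t)$ are independent and have a common law $\mu$. The value $\xi=-\infty$ is the forgetting fault of [Sie]. No neuron is exempt, including the output neurons.

Our results are as follows.

1. Every reliable network of $N$ neurons is simulated without error by $2N+12$ noisy neurons, whatever the length of the computation (Theorem 1). This covers forgetting with any probability below 1 and uniform noise of any amplitude.

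2. If $\mu$ is bounded on one side, all languages can be recognized. If it is unbounded on both sides, only languages determined by a bounded prefix can be (Theorem 2).

3. For forgetting, uniform noise and their mixtures, the power is exactly as in Table 1 (Theorems 3 and 4).

| Weights | Unbounded time | Expected time $2^{\mathrm{poly}(n)}$, no error | Expected time $2^{\mathrm{poly}(n)}$, bounded error |
|---|---|---|---|
| $\mathbb Q$ | recursive | $\mathrm{NP}\cap\mathrm{coNP}$ | $\mathrm{BPP}_{\rm path}$ |
| $\mathbb R$ | arbitrary | $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$ | $\mathrm{BPP}_{\rm path}/\mathrm{poly}$ |

*Table 1: The power of networks with no reliable neuron*

4. Error-free universality holds for totally asynchronous networks in which all neurons are noisy (Theorem 5).

5. One fixed piecewise linear system with uniform noise computes, in its equilibrium, the output of any halting program (Theorem 6).

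### 1.2 Previous Work

The power of networks with some faulty and some reliable neurons was determined in [Sie, Sie99]. Maass and Orponen [MO98], extending Casey [Cas96], proved that a broad class of noisy analog systems recognize only regular languages. Maass and Sontag [MS99] obtained definite languages for Gaussian noise, and [BRS04] generalizes both results. These theorems concern an input that is read once, and our results are consistent with them.

Known ways of overcoming noise in all components use a growing number of components [vN56, ZTM22] or an unbounded state space [GCB08, BK26]. We use neither.

Rereading the input is known to help finite probabilistic automata, which then recognize some nonregular languages, at a superpolynomial cost in time [Fre81, DS90]. With rational probabilities those languages are all in P, since the acceptance probability solves a linear system of polynomial size. Thus rereading alone does not account for Table 1.

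Braverman, Grigo and Rojas [BGR12] showed that uniform noise of almost every amplitude makes ergodic measures computable. Braverman, Schneider and Rojas [BSR15] proposed a space-bounded Church–Turing thesis, which we discuss in Section 6.

Several of our tools are classical. Representing a signal by two monotone lines is von Neumann's double-line trick [vN56], and such codes detect one-directional errors [Ber61]. The real-valued version is interval arithmetic [Moo66], known for neural networks as interval bound propagation [Gow18]. The link between restarting and postselection appears for automata in [YS13]. Orponen [Orp97] synchronized asynchronous networks of reliable threshold units.

### 1.3 Paper Organization

Section 2 defines the model. Section 3 proves universality and classifies the noise laws. Section 4 treats time bounds and the limits of the construction. Sections 5 and 6 deal with asynchronous networks and closed systems. The two longest proofs are in Section 7, and Section 8 lists open problems.

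## 2 Noisy Recurrent Networks: Definitions

**Definition 2.1** Let $\mu$ be a probability law on $[-\infty,\infty]$ with $\mu(\mathbb R)>0$. A *$\mu$-network* is a finite system (1) started at $x(0)=0$. A network is *reliable* if $\xi=0$. The term "weights" includes the biases $c_i$.

**Definition 2.2** The law $\mu$ is *lossy* if it is supported on $[-\infty,0]$, is not the point mass at $0$, and satisfies
$$\varphi(\delta):=\mu([-\delta,0])>0\quad\text{for all }\delta>0 .$$
For such a law we fix a rational $\gamma\in(0,1]$ with $\pi:=\mu([-\infty,-\gamma])>0$.

A lossy law is *standard* if it is a mixture, with rational and possibly zero coefficients, of the point masses at $-\infty$ and $0$ and the uniform law on $[-\eta,0]$, where $\eta>0$ is rational.

Any nonconstant noise with a finite essential supremum becomes lossy when that supremum is moved into the biases. In particular, uniform noise on a symmetric rational interval is covered by the standard laws.

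A *lossy run* is any sequence of states, starting at $0$, with $x_i(t+1)\le\sigma(\mathrm{net}_i(t))$ for all $i$ and $t$.

A word $w\in\{0,1\}^+$ of length $n$ arrives on a data line $D$ and a validation line $V$. For $n$ steps, $D$ carries $w$ and $V=1$. Then $D=V=0$ for one step. For noisy networks this pattern is repeated forever. The *phase* of time $t$ is $t \bmod (n+1)$. In Sections 5 and 6 the input is instead the constant
$$\langle w\rangle=\sum_{i=1}^n(2w_i+1)4^{-i}.$$

**Definition 2.3** A network has two output neurons $o_0,o_1$. An output *fires* when it exceeds $1/2$. Let $\tau$ be the first firing time. The *answer* is 1 if $o_1$ fires at time $\tau$, and 0 otherwise. Write $L(w)\in\{0,1\}$ for membership in $L$.

The network recognizes $L$ with *bounded error* if, for every $w$, $\tau$ is almost surely finite and the answer is $L(w)$ with probability at least $2/3$. It recognizes $L$ *without error* if, in addition, $o_{1-L(w)}$ almost surely stays at $0$ forever.

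We use the following facts about reliable networks.

**Fact 2.4** ([SS94, SS95]; for choices, [Sie, Theorem 3]) A Turing machine running in time $T(n)\ge n$ is simulated in time $O(T)$ by a reliable network with rational weights. The network rests at $0$ until the input arrives and reads it once. The wrong output stays at $0$ and the right one becomes $1$. The input may alternatively be supplied as $\langle w\rangle$. Binary choices of the machine can be taken from an extra input line. With real weights, a network can generate any polynomial advice in polynomial time, and any language can be recognized.

A *postselected* machine is a probabilistic polynomial-time machine that outputs $0$, $1$ or "abort", and on every input has positive probability of not aborting. A language is in $\mathrm{BPP}_{\rm path}$ [HHT97] if some such machine is correct with probability at least $2/3$, conditioned on not aborting. For $\mathrm{BPP}_{\rm path}/\mathrm{poly}$ the machine receives polynomial advice, and the conditions are required only for the correct advice.

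## 3 Catastrophic Networks Are Universal

Let $\mathcal M$ be a reliable network that has, besides its input lines, $k\ge0$ *free lines* carrying bits. A *trial* of $\mathcal M$ is a run that starts in state $0$ at an arbitrary time of the input stream, with arbitrary bits on the free lines.

**Lemma 3.1** *Let $\mathcal M$ have $N$ neurons and let $\mu$ be lossy. There are a constant $C$ and a network $\widehat{\mathcal M}$ with $2N+4(k+1)$ neurons, including neurons $p_1,\dots,p_N$, with the following properties. Its weights are rational if those of $\mathcal M$ are.*

*(a) In every lossy run and at every time $t$, we have $p(t)\le x(t)$ for some trial $x$ of $\mathcal M$.*

*(b) Fix a time $t$, a trial $x$ starting at time $t+3$, and $m\ge1$. Under $\mu$, given any history up to time $t$, with probability at least $\big(\varphi(2^{-Cm})/2\big)^{Cm}$ we have $|p_i-x_i|\le1/4$ for all $i$ throughout the first $m$ steps of the trial.*

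*Proof.* Replace each neuron $x_i$ by two *rails* $p_i,q_i$, whose ideal values are $x_i$ and $1-x_i$. Replace each free bit $\rho_j$ by rails $r_j,r_j'$, whose ideal values are $\rho_j$ and $1-\rho_j$.

In the affine expressions $\mathrm{net}_i$ and $1-\mathrm{net}_i$, rewrite each term $-av$, where $a>0$ and $v$ is a neuron or a free bit, as $a(1-v)-a$. Then substitute the rails for $v$ and $1-v$. The results are the net inputs of $p_i$ and $q_i$. They have two properties:

- All their coefficients on rails are nonnegative.
- Ideal values are mapped to ideal values, because $\sigma(1-s)=1-\sigma(s)$.

Let $R$ be an integer such that these net inputs have absolute value at most $R-1$ in all states. Add to $\mathcal M$ one more free bit $\rho_0$, the *reset*, with weight $-R$ into every neuron. This adds $R(r_0'-1)$ to the net input of $p_i$ and $Rr_0$ to that of $q_i$. Let $W\ge R$ bound the sum of the rail coefficients in each net input.

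The noise itself supplies the free bits. For each $j=0,\dots,k$, take two neurons $\nu_j,\nu_j'$ with constant net input 1, and set
$$\mathrm{net}(r_j)=\tfrac2\gamma(\nu_j-\nu_j'),\qquad \mathrm{net}(r_j')=\tfrac2\gamma(\nu_j'-\nu_j). \tag{2}$$

(a) By (2), at most one of $r_j(t),r_j'(t)$ is positive. Define $\rho_j(t)=1$ if $r_j(t)>0$, and $\rho_j(t)=0$ otherwise. Then $r_j\le\rho_j$ and $r_j'\le1-\rho_j$. Let $x(t)$ be the run of $\mathcal M$, with its reset line, under these bits. We claim that
$$p(t)\le x(t),\qquad q(t)\le 1-x(t). \tag{3}$$
This holds at time 0. It is preserved by the two properties above, since losses only lower the rails. Finally, $x(t)$ is the state of a trial that began at time 0 or just after the last reset.

(b) Let $\delta\le\gamma/2$. Consider the following event over the next $m+3$ steps. All rails have noise at least $-\delta$. In each pair $\nu_j,\nu_j'$, one neuron has noise at least $-\delta$ and the other has noise at most $-\gamma$. The roles are chosen so that (2) produces a reset at time $t+2$, no later reset, and the bits of the given trial. This event has probability at least $(\pi\varphi(\delta))^{O(m)}$.

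Call the ideal value of a rail minus its actual value its *deficit*. On this event the rails of the free bits have deficits at most $\delta$. Whatever the previous state, the reset gives $p_i=0$ and $q_i\ge1-(R+1)\delta$ at time $t+3$. If all deficits are at most $e$, where $e\ge\delta$, then one step later they are at most $We+\delta$. After $j$ steps of the trial they are therefore at most $(W+1)^{j+1}\delta$. Take $\delta=2^{-Cm}$ with $C$ large. ∎

**Theorem 1** *Let $\mu$ be lossy. Suppose a reliable network with $N$ neurons recognizes $L$ in time $T=T(n)\ge n$, with the conventions of Fact 2.4. Then a $\mu$-network with $2N+12$ neurons recognizes $L$ without error, and for some constant $C$,*
$$\mathbf E\,\tau\le\big(2/\varphi(2^{-CT})\big)^{CT}.$$
*Rational weights remain rational. The bound is $2^{O(T)}$ for forgetting faults and $2^{O(T^2)}$ for every standard law.*

*Proof.* Place four neurons in front of the reliable network:
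$$a^+=\sigma(a+1-V),\qquad b^+=\sigma(2b+a-V),$$
$$V'^+=\sigma(V+a-b-1),\qquad D'^+=\sigma(D+a-b-1).$$
Here $^+$ denotes the value at the next step. When started from 0 at any phase, $a$ records the first step with $V=0$ and $b$ records the second. Hence $(D',V')$ carries exactly one copy of $w$, after a delay of at most $n+2$.

In every trial of the enlarged network, the wrong output is always 0 and the right output becomes 1 within $m=O(T)$ steps. Apply Lemma 3.1 with $k=0$, and use the $p$-rails of the outputs as the new outputs. The size is $2(N+4)+4$. By (a), the wrong output stays at 0. By (b), each successive window of $m+3$ steps produces a firing with the conditional probability stated there. ∎

We can now say which noise laws permit universal computation. To treat the two ends of the range alike, the next theorem also allows the *mirror convention*, in which the neurons start at 1, outputs rest at 1, and an output fires when it falls below $1/2$.

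**Theorem 2** *If $\mu$ is bounded above or bounded below, then $\mu$-networks with real weights recognize every language without error. Otherwise, for every language recognized with bounded error there is a $k$ such that membership of words of length at least $k$ depends only on their first $k$ letters.*

*Proof.* Suppose $\mu$ is bounded above, and move its essential supremum into the biases. The resulting law is lossy or is the point mass at 0. In the first case use Theorem 1 and Fact 2.4. In the second, use the reliable network with the four added neurons. If $\mu$ is bounded below, substitute $1-x$ for $x$. This reverses the sign of the noise and exchanges the two conventions.

Suppose $\mu$ is unbounded on both sides. Net inputs are bounded, so under either convention an output fires at each step with conditional probability at least some $\lambda>0$. Choose $k$ with $(1-\lambda)^k<1/3$. Two words with the same first $k$ letters then have acceptance probabilities that differ by less than $1/3$. ∎

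## 4 Computational Power in Exponential Time

In this section $\mu$ is standard. We first cut a run into pieces that depend on the past only through a finite label, in the manner of the regeneration method for Markov chains [AN78].

Let the network have $M$ neurons. If $\mu$ has mass $\alpha>0$ at $-\infty$, call a step a *renewal* when all neurons forget. There is one *type* of renewal, and we put $\lambda=\alpha^M$.

Otherwise the uniform component has some weight $\alpha>0$. For a net input $v$ define
$$J(v)=[(j-1)\eta/2,\ j\eta/2],\qquad j=\lfloor 2v/\eta\rfloor .$$
This is a subinterval of $[v-\eta,v]$ of half its length. Call a step a renewal if every neuron draws from the uniform component and $\mathrm{net}_i+\xi_i\in J(\mathrm{net}_i)$ for all $i$. Its type is the box $\prod_iJ(\mathrm{net}_i)$, and we put $\lambda=(\alpha/2)^M$. The new state is then the image under $\sigma$ of a uniform point of the box.

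In both cases there are finitely many types. Each step is a renewal with conditional probability $\lambda$, and the law of the state after a renewal, given the past, depends only on the type.

A *node* is a pair consisting of a type and a phase. We add a start node for time 0, so there are $O(n)$ nodes. An *excursion* from a node draws the corresponding state and runs until an answer or the next renewal. If the drawn state is already firing, the excursion has length 0. The successive nodes form a Markov chain that is absorbed at the answer.

An *$\ell$-arrow* leads from a node to a node or an answer. It records that an excursion of some specified length at most $\ell$ has this outcome with positive probability.

**Lemma 4.1** *If $(\mathbf E\tau+1)(1-\lambda)^\ell<1$, then an answer is reachable from the start node by $\ell$-arrows.*

*Proof.* Given the past, an excursion is longer than $\ell$ with probability at most $(1-\lambda)^\ell$. At most $\tau+1$ excursions are begun. So with positive probability none of them is longer than $\ell$. ∎

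**Theorem 3** *The languages recognized without error in expected time $2^{\mathrm{poly}(n)}$ are exactly $\mathrm{NP}\cap\mathrm{coNP}$ for rational weights, and exactly $\mathrm{NP/poly}\cap\mathrm{coNP/poly}$ for real weights.*

*Proof.* Let $L$ be in the class. There is a nondeterministic polynomial-time machine, with advice in the real case, such that some path outputs $L(w)$ and no path outputs the opposite. Simulate it with one free line, add the four input neurons of Theorem 1, and apply Lemma 3.1. Since $\varphi(\delta)=\Omega(\delta)$, the expected time is $2^{\mathrm{poly}(n)}$.

Conversely, Lemma 4.1 applies with a polynomial $\ell$. A shortest path of arrows has $O(n)$ nodes. Hence some sequence of noise values in the support of $\mu$, of polynomial length, makes $o_{L(w)}$ exceed $1/2$. Each step is Lipschitz in the state and the finite noise values. We may therefore round these values to multiples of $\eta2^{-\mathrm{poly}(n)}$, staying in the support and keeping the output above $1/4$.

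Such a sequence is a certificate for the value $L(w)$. No sequence in the support can make the wrong output positive, since by continuity that would then happen with positive probability. A certificate is checked by simulating the network to accuracy $1/10$. With real weights, polynomially many bits of each weight suffice as advice. ∎

**Theorem 4** *The languages recognized with bounded error in expected time $2^{\mathrm{poly}(n)}$ are exactly $\mathrm{BPP}_{\rm path}$ for rational weights, and exactly $\mathrm{BPP}_{\rm path}/\mathrm{poly}$ for real weights. With rational weights and no time bound, they are exactly the recursive languages.*

The proof is given in Section 7. We next show that the exponential time in Theorem 1 cannot be avoided, even for a language decidable in linear time.

**Proposition 4.2** *A network that recognizes $\{vv: v\in\{0,1\}^+\}$ without error needs expected time $2^{\Omega(n)}$ on infinitely many inputs.*

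*Proof.* Write $[x,y]$ for the input $x0^\ell y0^\ell$, where $|x|=|y|=m$. Call the positions of $x$ and $y$ the first and second *block*. At most $c\ell$ nodes have a phase outside both blocks, where $c$ is an integer depending only on the network. Put $m=c\ell+1$. Then there are $x\ne y$ such that the same set of these nodes is reachable by $\ell$-arrows on $[x,x]$ and on $[y,y]$.

Let $S$ consist of the nodes reachable on $[x,x]$ whose phase is outside the second block, together with the nodes reachable on $[y,y]$ whose phase is outside the first. The start node is in $S$.

On input $[x,y]$, an $\ell$-arrow from a node of $S$ touches at most $\ell+1$ consecutive phases, so it misses one of the blocks. If it misses the second, then its source is reachable on $[x,x]$, and it is also an arrow for that input. Its target is therefore in $S$ or is the answer 1. The other case is symmetric.

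Thus the answer 0 is not reachable on $[x,y]$. Neither is the answer 1, which would be an error. Lemma 4.1 gives $\mathbf E\tau+1\ge(1-\lambda)^{-\ell}$, and $\ell=\Theta(n)$. ∎

The range of the noise must also be known. The next argument is a discretization of the kind used in [AB01].

**Proposition 4.3** *Let $\theta>0$. If the same weights recognize $L$ without error under uniform noise on $[-\eta,0]$ and under uniform noise on $[-\eta-\theta,\theta]$, then $L$ is regular.*

*Proof.* Take a run with noise in $[-\eta,0]$ and round all its states up to a grid of mesh $1/Q$. The rounded sequence is itself a run, with noise values changed by $O(1/Q)$. Fix $Q$ so that this change is at most $\theta$.

It follows that if $w\in L$, some grid run with noise in $[-\eta-\theta,\theta]$ makes $o_1$ fire. Conversely, given such a run, $o_1$ fires with positive probability under the wider law, so $w\in L$.

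Whether such a run exists depends only on two finite objects: the transition relation that $w$ induces on grid states, and the set of grid states from which $o_1$ can fire while $w$ is read. A finite automaton computes both from $w$. ∎

For forgetting faults no such calibration is needed, since the extreme value of the noise is simply the absence of a fault.

## 5 Totally Asynchronous Networks

In a *totally asynchronous* $\mu$-network, one neuron is chosen at each step, independently and with fixed positive probabilities. It is updated by (1), and the other neurons keep their values. Such a network can miss letters of a stream, so we hold the input constant at $\langle w\rangle$.

The new difficulty is that a rail may keep an old value, which need not be a lower bound on its current ideal value. We let control neurons measure these leftovers and subtract a sufficient amount from later updates.

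**Theorem 5** *Let $\mu$ be lossy. Suppose a reliable network with $N$ neurons and constant input $\langle w\rangle$ keeps its wrong output at 0, and keeps its right output at 1 from time $T$ on. Then a totally asynchronous $\mu$-network with $4N+6$ neurons recognizes the same language without error, with a time bound of the form given in Theorem 1. Rational weights remain rational. The wrong output stays at 0 under every order of updates.*

*Proof.* Let $x(s)$ be the reliable run and put $\hat x(s)=(x(s),1-x(s))$. Let $G$ be the affine map giving the net inputs of the rails in Lemma 3.1, without the reset, so that $\sigma(G(\hat x(s)))=\hat x(s+1)$. Let the integer $W\ge1$ bound both $|G_i|$ and the sum of the rail coefficients of $G_i$. Put $K=8W+4$.

We use two banks $y,z\in[0,1]^{2N}$, three *tokens* $g_0,g_1,g_2$, and two outputs. Write $|y|$ for the sum of the entries of $y$, and put
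$$d=1-g_1,\qquad e=1-g_0-g_2 .$$
Let $\chi_i=-1$ for $p$-rails and $\chi_i=1$ for $q$-rails. Let $y_{(b)}$ be the $p$-rail of output $b$ in the bank $y$. The net inputs are:

| Neuron | Net input |
|---|---|
| $z_i$ | $G_i(y)-Kd-K(g_0+g_2)$ |
| $y_i$ | $G_i(z)+(W+1)\chi_ig_0-Ke-Kg_1$ |
| $g_0$ | $1-K\lvert y\rvert-2g_2$ |
| $g_1$ | $1-K(e+\lvert z\rvert)$ |
| $g_2$ | $1-K(d+\lvert y\rvert)-2g_0$ |
| $o_b$ | $y_{(b)}-Kd$ |

A last neuron $\nu$ has net input 1. We subtract $K(1-\nu)/\gamma$ from the net inputs of all bank neurons and tokens. This only lowers them, so in the proof of correctness it counts as a loss.

*Correctness.* We show that every lossy update preserves the following statements, which hold initially. Scalars are added to vectors coordinatewise.

- (I) $\min(g_0,g_2)\le e$.
- (I$_0$) If $g_0>1/2$, then $y\le\hat x(0)+(1-g_0)$.
- (I$_1$) If $g_1>1/2$, then for some $s$, $y\le\hat x(s)+d$ and $z\le\hat x(s+1)+d$.
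- (I$_2$) If $g_2>1/2$, then for some $s$, $z\le\hat x(s)+(1-g_2)$ and $y\le\hat x(s+1)+(1-g_2)$.

By (I), $e\ge0$ and $\max(g_0,g_2)\ge1-2e$. Writing 0 into a bank preserves all four statements. The remaining updates are as follows.

1. *A positive value is written into $z_i$.* Then $g_1>1/2$ and $g_0,g_2<1/2$, so only (I$_1$) is in force. The value is at most $\sigma(G_i(\hat x(s))+Wd-Kd)\le\hat x_i(s+1)$.

2. *A positive value is written into $y_i$.* Then $e<1/4$ and $g_1<1/4$. Exactly one of $g_0,g_2$ exceeds $1/2$, and the other is at most $e$.
   - If $g_2>1/2$, the net input is at most $G_i(\hat x(s))+2We+(W+1)e-Ke$. So the value is at most $\hat x_i(s+1)$.
   - If $g_0>1/2$, the net input of a $p$-rail is at most $W-(W+1)(1-2e)-Ke<0$. So $y_i$ is a $q$-rail, and $\hat x_i(0)=1$.

3. *$g_1$ is updated.* Suppose the new value exceeds $1/2$. The new $d$ is at least $K(e+|z|)$, so $e<1/4$. By (I$_0$) or (I$_2$), $y\le\hat x(s)+2e\le\hat x(s)+d$ for some $s$. Also $z\le d$. This gives (I$_1$).

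4. *$g_2$ is updated.* Afterwards $g_2=0$ or $g_2+2g_0\le1$, and either case gives (I). If the new value exceeds $1/2$, then $K(d+|y|)\le1-g_2<1/2$. Hence (I$_1$) gives $z\le\hat x(s+1)+(1-g_2)$, and also $y\le1-g_2$. This gives (I$_2$).

5. *$g_0$ is updated.* Statement (I) follows as in case 4. If the new value exceeds $1/2$, then $y\le1-g_0$, which gives (I$_0$).

Now let $b$ be the wrong answer. If $g_1>1/2$, then $y_{(b)}\le d$ by (I$_1$). Otherwise $Kd\ge1$. In both cases $o_b$ stays at 0.

*Termination.* From any reachable state, update $\nu$ with noise at most $-\gamma$, and then update all bank neurons and tokens. They all become 0.

Suppose for the moment that the later updates have no noise. Updating $\nu,g_0,y,g_1,g_0$ in this order gives $y=\hat x(0)$, $z=0$ and $(g_0,g_1,g_2)=(0,1,0)$. From such a state with $y=\hat x(s)$, the order
$$z,\ y,\ g_2,\ g_1,\ y,\ z,\ g_1,\ g_2$$
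leads to the same state with $y=\hat x(s+2)$. After $\lceil T/2\rceil$ rounds, updating the right output sets it to 1.

This schedule has $O(T)$ updates, each of them Lipschitz. The output therefore still fires if the later updates all have noise at least $-2^{-CT}$. The probability of this schedule and this noise gives the time bound, as in Theorem 1. ∎

## 6 Closed Systems

In [BSR15] the *memory* of a stochastic system is the supremum of the mutual information $I(X_t;X_{t+1})$ over all laws of $X_t$. The thesis proposed there is that a system with memory $s$ can perform only computations in $\mathrm{SPACE}(s^{O(1)})$, even with unlimited time. Compact systems with uniform noise are among its stated examples.

**Theorem 6** *Fix a Turing machine $U$ and a rational $0<\varepsilon\le1/100$. There are a dimension $M$ and a continuous rational piecewise linear map $f$ with values in $[0,1]^M$ such that the chain*
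$$X_{t+1}=f(X_t,\langle w\rangle)+\zeta_t,\qquad \zeta_t\text{ independent and uniform on }[-\varepsilon,\varepsilon]^M,$$
*has the following property. If $U$ halts on $w$ with output $b\in\{0,1\}$, then from every initial point of $[-\varepsilon,1+\varepsilon]^M$, almost surely the first coordinate eventually stays within $\varepsilon$ of $b$. In particular, every invariant measure is concentrated on that set.*

*Proof.* In the coordinates $x=X-\varepsilon$, take a network of the form $x^+=\sigma(\mathrm{net})+\xi$, with $\xi$ uniform on $[-2\varepsilon,0]$. Apply the construction of Lemma 3.1 to a reliable network for $U$, with $\gamma=\varepsilon$ and with $R$ chosen for the enlarged cube of states. The proof of (a) uses only the bound $x^+\le\sigma(\mathrm{net})$. The estimates in (b) also remain valid, since on the event used there a rail of ideal value 0 lies in $[-\delta,0]$.

From any initial point there is almost surely a time $t\ge1$ with $r_0(t)>0$. Then $r_0'(t)\le0$, so $p(t+1)\le0$ and $q(t+1)\le1$, and (3) holds from then on. Hence the wrong output eventually stays in $[-2\varepsilon,0]$. By (b), the right output exceeds $1/2$ infinitely often.

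As the first coordinate, add a neuron $v$ with net input $4v-\frac32+10(o_1-o_0)$. All coordinates lie in $[-0.02,1]$. If $b=1$, a firing of $o_1$ makes this net input exceed 1, and afterwards it is always at least $3.92-1.5-0.2>1$. If $b=0$, a firing of $o_0$ makes it negative, and afterwards it is always at most $-1.5+0.2<0$. ∎

The memory of this chain is the entropy of $X_{t+1}$ minus that of $\zeta_t$, maximized over laws of $X_t$. It is therefore at most the constant $M\log_2(1+1/(2\varepsilon))$. Take $U$ universal. Then every recursive language reduces to locating the equilibrium to constant accuracy, so no computable space bound in $|w|$ suffices for that task.

The thesis, as stated, thus needs a further hypothesis, such as Gaussian noise or a generic amplitude. The proved results of [BGR12, BSR15], on computability for individual systems and on Gaussian noise, are not affected.

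## 7 Proofs

This section proves the two directions of Theorem 4.

### 7.1 Simulating a Noisy Network by Postselection

**Lemma 7.1** *For rational weights, the outcome of an excursion from a given node can be sampled to total variation distance $2^{-j}$ in time $\mathrm{poly}(n,j)$. For real weights the same holds with polynomial advice.*

*Proof.* Truncate the excursion after $\ell=O(j)$ steps. Sample, to sufficient accuracy, the component of $\mu$ used by each neuron at each step. The outcome is then a function of $d=O(\ell)$ independent uniform variables in $[0,1]$, including those that determine the initial state.

This function is computed by a decision tree of depth $O(\ell)$ with affine tests. It is therefore constant on every cube that avoids a certain set of $2^{O(\ell)}$ hyperplanes.

Divide $[0,1]^d$ into $Q^d$ equal cubes. A hyperplane meets at most $d+1$ cubes in each column parallel to the coordinate in which its coefficient has the largest absolute value. So it meets at most a fraction $(d+1)/Q$ of the cubes. For a suitable $Q=2^{O(j)}$, it suffices to evaluate the function at a corner of a random cube.

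This evaluation uses polynomially many additions, comparisons and multiplications by fixed constants. With rational constants it takes polynomial time. Koiran [Koi93] proved that Boolean functions computed in this way with finitely many real constants are in P/poly. ∎

The same argument, applied to the first $t$ steps of a rational network, approximates the probability that answer $b$ is given by time $t$. Search over $t$ and $b$ until an estimate with accuracy $1/20$ exceeds $1/2$. This decides the language. Together with Theorem 1, it proves the last assertion of Theorem 4.

For the time-bounded assertion we use the following form of the Markov chain tree theorem.

> Consider a finite Markov chain that is absorbed almost surely from every state. Choose independently one successor for each nonabsorbing state, according to its transition law. Conditioned on the resulting graph having no cycle, the absorbing state reached from a given state has the same law as in the chain.

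This follows from Wilson's algorithm [Wil96], which generates the conditioned graph and whose first branch is the loop erasure of a run of the chain.

Let $\mathbf E\tau\le2^{\mathrm{poly}(n)}$, and let $J=O(n)$ be the number of nodes. Choose $\kappa=2^{-\mathrm{poly}(n)}$ with $\kappa(\mathbf E\tau+1)\le1/100$. Modify the chain of nodes so that each transition goes directly to the answer 0 with probability $\kappa$. The modified chain is absorbed from every node, and from the start node its answer law changes by at most $1/100$. Its random graph has no cycle with probability at least $\kappa^J$.

The postselected machine samples each successor to accuracy $\kappa^J/(100J)$. By Lemma 7.1 this takes polynomial time, with advice in the real case. The machine aborts if there is a cycle, and otherwise outputs the answer reached from the start node.

Sampling errors change the conditional probabilities by less than $0.03$. The output is therefore correct with conditional probability above $0.6$. Taking the majority of a constant number of copies, and aborting if any copy aborts, raises this to $2/3$. ∎

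### 7.2 Simulating Postselection by a Noisy Network

Lemma 3.1 alone does not suffice here, because different computation paths may survive the noise with very different probabilities. We arrange that these probabilities are exactly equal. If $\mu$ has no uniform component, put $\eta=1$.

**Step 1: a reliable network that treats all paths alike.**

**Lemma 7.2** *Let $P$ be a postselected machine. There is a reliable network $\mathcal M$ with one free line, rational if $P$ takes no advice, with the following property. For each $w$ and each starting phase there are $m\le\mathrm{poly}(n)$ and disjoint sets $H_0,H_1\subseteq\{0,1\}^m$, not both empty, such that:*

*(i) Output $b$ equals 1 at step $m$ of a trial if its first $m$ free bits form a string in $H_b$. In all other cases and at all other steps it equals 0.*

*(ii) $|H_b|/(|H_0|+|H_1|)$ is the probability that $P$ outputs $b$, conditioned on not aborting.*

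*(iii) At each of the first $m$ steps, each neuron is of one of three kinds:*

- *saturated: its net input is outside $(-\eta-1,\eta+2)$ for all $h\in H_0\cup H_1$;*
- *interior: its net input is in $[1/4,3/4]$ for all such $h$;*
- *fixed: its net input is the same for all such $h$.*

*The outputs, and the neurons that read the free line, are always saturated.*

*Proof.* By standard padding and oblivious simulation, assume that $P$ has one tape, tosses a fair coin at each step, and takes the same number of steps on all paths for a given input. Write configurations as words that grow by one blank at each step. Identify the alphabet, including a separator $\#$, with the digits $1,\dots,B-1$.

A first subnetwork reads one copy of $w$ and emits the initial configuration $I$, including any advice, letter by letter. It does not depend on the free line, so its neurons are fixed.

The rest of $\mathcal M$ consists of a finite controller and three registers $X,Y,Z$. The controller is built from Boolean neurons, with weights scaled so that they are saturated. A register has one neuron for each of its instructions, and each instruction is an affine assignment. The selected neuron has net input $1/2$ plus the new value of the register. The others are inhibited into saturation. The value of the register is the sum of its neurons minus $1/2$. One instruction holds the value unchanged. Another *pushes* a digit $a$, supplied by the controller:
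$$v\leftarrow(v+a/4)/B .$$
The same neuron serves all digits.

The controller loads $X=Y=0$ and $Z=1/4$, and pushes $I\#$ onto $Y$. From the free line it then reads configurations $C_0,\dots,C_k$, a flag with each that tells whether it is the last, and a coin for each but the last. It uses a fixed number of bits and steps per letter. It checks that the configurations are well formed and that exactly the last one is halting.

Let $C_j'$ be the successor of $C_j$ under its coin. A finite controller can produce $C_j'$ from $C_j$ with a fixed delay. The words pushed are
$$X:\ C_0\#C_1\#\cdots C_k\#,\qquad\qquad Y:\ I\#C_0'\#\cdots C_{k-1}'\# .$$
They are equal exactly when the guess is a computation path of $P$.

At every step of this stage, including the pushing of $I\#$, the register $Z$ is divided by $B$. Since the digits are nonzero, unequal words give $|X-Y|\ge Z$.

Next the controller sets $X\leftarrow X-Y$. It multiplies $X$ and $Z$ by $B$ repeatedly, pausing each time to test whether $Z>3/16$. It stops when $Z=1/4$. Saturation does not destroy the inequality $|X|\ge Z$, so now $X=0$ for a valid path and $|X|\ge1/4$ otherwise. If $|X|<1/8$ and $C_k$ outputs $b$, the controller emits one pulse on output $b$. In every case it is silent afterwards. All tests have a constant margin and are inhibited when not in use, so their neurons can be made saturated.

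For all valid paths the configurations have the same lengths, so the sequence of selected instructions is the same. The registers stay in $[0,1/4]$, so the selected neurons are interior. This gives (i) and (iii). Each path fixes the bits that the controller reads, and the number of unread bits is the same for all paths. This gives (ii). ∎

**Step 2: equal survival probabilities.**

Form $\widehat{\mathcal M}$ as in Lemma 3.1. Let $\Delta$ be the sum of $1-p_i-q_i$ over all neurons of $\mathcal M$, plus the sum of $1-r_j-r_j'$ over the free and reset lines. By (3), $\Delta$ is the sum of all deficits, each of which is nonnegative. It is also an affine function of the actual state, so a neuron can read it.

Let $p_{(b)}$ be the $p$-rail of output $b$ of $\mathcal M$. Add a noisy monitor $s$ and two new noisy outputs:
$$\mathrm{net}(s)=s-K\Delta+K'r_0,\qquad \mathrm{net}(o_b)=p_{(b)}+s-1-K\Delta .$$
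Here $K=8W$, and $K'$ is large enough that $r_0\ge1/2$ forces $\mathrm{net}(s)\ge1$.

Consider the event in the proof of Lemma 3.1(b), extended by one step and to the three new neurons, with a larger constant $C$. On it, $s$ stays close to 1 and a string in $H_0\cup H_1$ causes a firing. Hence $\mathbf E\tau\le2^{\mathrm{poly}(n)}$.

Suppose $o_b$ fires at time $t+1$. Then $p_{(b)}(t)>0$, $s(t)>0$ and $K\Delta(t)<1$. The monitor can increase only when $r_0>0$, so there is a last time $t_0<t$ with $r_0(t_0)>0$. By (3) and (i), $t=t_0+1+m$, and the free bits at times $t_0+1,\dots,t-1$ form a string $h\in H_b$. Since the monitor has not fallen to zero,
$$\Delta(t')<1/K\qquad\text{for all } t_0<t'\le t. \tag{4}$$

Fix $t_0$. Condition on the pairs $(r_j,r_j')$ up to time $t_0$, and on $p,q,s,o_0,o_1$ up to time $t_0+1$. Assume that $r_0(t_0)>0$ and that no output has fired yet. The later pairs $(r_j,r_j')$ use fresh noise variables, so they are independent of each other and of this history.

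For $h\in H_b$, let $\kappa_h$ be the conditional probability that there is no further reset before time $t$, the free bits spell $h$, and $o_b$ fires at time $t+1$. We claim that $\kappa_h$ is the same for all $h\in H_0\cup H_1$.

Follow the deficits of the rails $p,q$ and the value of $s$. Discard a run as soon as it resets, departs from $h$, or violates (4). It suffices to show that the transition law of this process does not depend on $h$. Under (4), the net input of each rail is below its ideal net input by a *shortfall* of at most $W\Delta<1/8$. The shortfall is a fixed linear function of the deficits.

- **The free line.** By the symmetry of (2), for any set $A\subseteq[0,1/K)$, the probability of producing a prescribed bit with total deficit in $A$ is the same for both bits. Only saturated neurons read the two rails separately.
- **The reset line.** It is subject to the same requirement for every $h$.
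- **A saturated neuron.** The rail with ideal value 0 equals 0, by (3). The other rail has net input above $\eta+1$, so it equals 1 unless it forgets. Forgetting violates (4). Thus the run survives with a probability independent of $h$, and both deficits are then zero.
- **An interior neuron.** The deficit of each rail is the minimum of its ideal value and its shortfall minus $\xi$. The ideal value is at least $1/4>1/K$. So the run is discarded if the shortfall minus $\xi$ is at least $1/K$, and otherwise the deficit equals that quantity. The ideal value plays no role.
- **A fixed neuron.** Its deficits are the same function of the shortfalls and the noise for every $h$.

The monitor sees only $\Delta$ and its own noise. At time $t$ a surviving run has $p_{(b)}=1$, so the firing of $o_b$ depends only on $s$, $\Delta$ and a fresh noise variable. This proves the claim.

By (3) and (i), no other firing occurs during such a trial. For each $t_0$ and each history, the probability that this trial gives the first answer, and that the answer is $b$, is therefore a common factor times $|H_b|$. Sum over $t_0$ and the histories, and use (ii). The answer of the network has exactly the law of the output of $P$ conditioned on not aborting. This completes the proof of Theorem 4. ∎

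## 8 Addendum and Open Problems

The correctness proofs in Theorems 1 and 5 use no probability. They hold when an adversary lowers the result of any update. They therefore cover attenuation, failures of excitatory connections, and lossy faults that depend on the state and the history. Termination requires only lower bounds, conditional on the past, on the probabilities of the events used in the proofs.

We leave three questions open.

1. For forgetting faults, Proposition 4.2 shows that the bound $2^{O(T)}$ is optimal. For uniform noise we do not know whether the exponent $T^2$ is necessary.

2. The failure of an inhibitory connection raises a net input, and is not covered here. What is the power of a network with repeated input in which every connection may fail?

3. Proposition 4.3 concerns error-free recognition. Which languages can one network recognize with bounded error throughout an interval of noise amplitudes?
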